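# Convex Quadratic Optimization by Analog Neural Networks in a Time Independent of the Accuracy

Claude

*Autonomous unpublished manuscript*

## 1 Neural Network Model

We study the analog network

$$\dot u=-u+d+Wg(u),\tag{1.1}$$

where $-W$ is a symmetric positive semi-definite $n\times n$ matrix and $g$ acts on each coordinate. The unit of time is the common time constant of the neurons. An *activation function* is a nondecreasing, locally Lipschitz map $g:(-\infty,\gamma)\to\mathbb R$ with $0\le\gamma\le\infty$. If $\gamma$ is finite, we require $g(u)\to\infty$ as $u\uparrow\gamma$ and put $g=\infty$ on $[\gamma,\infty)$.

Adler and Verma [1, Proposition 4.3] state that, for suitable families of smooth activation functions, the limit of (1.1) approximately solves a convex quadratic program over the nonnegative orthant and its dual. They assume bounded level sets and a start in the dual affine space. They estimate neither the error nor the time.

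Later work established global stability [8] and exponential stability [15] for large classes of networks. For activations of bounded slope, Centorrino et al. [5, Corollary 12 and Theorem 13] obtain contraction at rate $1$ when $-W$ is definite, and at every rate below $1$ when it is singular. Such estimates guarantee an error $\epsilon$ after a time of order $\log(1/\epsilon)$. Finite termination is known for other dynamics: certain networks with discontinuous or non-Lipschitz activations [7], rescaled Newton flows [18], and differential inclusions [4, 13, 14]. Inclusions of this kind also arise as limits of mirror flows [3, 17].

The aim of this paper is to show that, for (1.1) itself, greater accuracy costs no extra time. Suppose that the program has an optimal solution and that $u(0)\le0$. Let $g$ be any activation function that is within $\epsilon$ of an ideal diode on a sufficiently large fixed range (Definition 4.1). Theorem 4.4 shows that the output $g(u(t))$ satisfies the optimality conditions up to an error

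$$K\epsilon\qquad\text{for all }t\ge T+1 .$$

The constant $K$ depends only on $W$. **The time $T$ depends on neither $\epsilon$ nor $g$**, and $T=O(L)$ if the data and the start are rational of binary length $L$. For small $\epsilon$ the same bound holds for the distance to the optimal set. No bounded level sets, dual feasible start or nondegeneracy are needed. The threshold $T$ is exact, and the order $\epsilon$ cannot be improved.

From an arbitrary start we obtain an error $O(\epsilon+e^{-t})$, uniformly in $g$. Theorem 4.7 extends the accuracy-independent time, for the primal problem and $u(0)<0$, to solvable convex quadratic programs with linear equality constraints.

## 2 Quadratic Optimization Problem

Let $Q$ be symmetric and positive semi-definite, with pseudo-inverse $Q^+$.

**Problem 2.1** Convex Quadratic Optimization

| | Primal | Dual |
|---|---|---|
| minimize | $f(x)=\frac12x^TQx+c^Tx$ | $\frac12(z-c)^TQ^+(z-c)$ |
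| subject to | $x\ge0$ | $z-c\in\operatorname{range}Q,\ z\ge0$ |

We assume that the primal optimal set $X^*$ is nonempty, and write $f^*$ for the optimal value. The dual has a unique solution $z^*$, equal to $Qx^*+c$ for every $x^*\in X^*$. With $N=\{j:z_j^*>0\}$, the optimality conditions give

$$X^*=\{x:\ x\ge0,\ Qx+c=z^*,\ x_N=0\}.\tag{2.1}$$

For $S\subset\{1,\dots,n\}$, the *face* $S$ is the set of $x\ge0$ that vanish outside $S$. Let $f_S$ be the minimum of $f$ on this face. Put

$$\delta=\min\{f_S-f^*:f_S>f^*\},\qquad z_{\min}=\min_{j\in N}z_j^*,$$

where an empty minimum is $\infty$.

We use two classical results. A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there [9]. The distance from a point to a nonempty polyhedron is at most a constant times its constraint violation, and the constant depends only on the constraint matrix [11].

Norms are Euclidean. The letter $C$ denotes constants that depend only on $Q$ and may change from line to line.

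With $W=-Q$, $d=-c$, $z=-u$ and $x=g(u)$, the network becomes

$$\dot z=-z+Qx+c,\qquad x=g(-z),\qquad z(0)=z^0\in(-\gamma,\infty)^n.\tag{2.2}$$

We compare it with the following path. Its construction and finite termination are known in essentially this form [3, 4, 13, 14]; see Section 5.

**Definition 2.2** The *active-set path* $(\hat x,\hat z)$ from $\hat z^0\ge0$ starts with $t_0=0$ and $\hat z(0)=\hat z^0$. Given $t_i$, choose a minimizer $x^i$ of $f$ on the face $S_i=\{j:\hat z_j(t_i)=0\}$, and put $r^i=Qx^i+c$. On $[t_i,t_{i+1})$ let

$$\hat x(t)=x^i,\qquad \hat z(t)=r^i+e^{-(t-t_i)}\big(\hat z(t_i)-r^i\big).$$

Here $t_{i+1}$ is the first time at which a coordinate $\hat z_j$ with $r_j^i<0$ reaches zero, and $\hat z(t_{i+1})$ is defined by continuity. If $r^i\ge0$, then $t_{i+1}=\infty$.

Two minimizers on a face differ by a vector in $\ker Q$. Hence $r^i$, $t_i$ and $\hat z$ do not depend on the choices made.

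**Proposition 2.3** *The active-set path has a last switching time $T=T(\hat z^0)=t_k$, with $x^k\in X^*$ and $r^k=z^*$. It satisfies $\hat x\ge0$, $\hat z\ge0$ and $\hat x^T\hat z=0$, and*

$$(e^t-1)\big(f(\hat x(t))-f(\bar x)\big)\le\bar x^T\hat z^0\qquad\text{for all }\bar x\ge0,\ t\ge0.\tag{2.3}$$

*Consequently, for every $x^*\in X^*$,*

$$T\le\log\big(1+x^{*T}\hat z^0/\delta\big).\tag{2.4}$$

*If $Q,c,\hat z^0$ are rational of total binary length $L$, then $T=O(L)$.*

**Proof :** Optimality on the face gives $r^i_j\ge0$ for $j\in S_i$, and $x^i_jr^i_j=0$ for all $j$. Thus $t_{i+1}>t_i$, $\hat z$ stays nonnegative, and $\hat z_j$ stays zero if $x^i_j>0$.

If $t_{i+1}<\infty$, then $S_{i+1}$ contains the support of $x^i$ and an index with $r_j^i<0$. Therefore $f(x^{i+1})<f(x^i)$, and no face occurs twice. The construction ends with $r^k\ge0$, so $x^k$ is optimal.

On the $i$th piece, convexity gives

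$$\frac d{dt}\big(e^t\bar x^T\hat z\big)=e^t(\bar x-x^i)^Tr^i\le e^t\big(f(\bar x)-f(x^i)\big).$$

Integration proves (2.3), because $\bar x^T\hat z\ge0$ and $f(\hat x(t))$ is nonincreasing. For $t<T$ we have $f(\hat x(t))-f^*\ge\delta$, which yields (2.4).

Finally, take a minimizer on a face with minimal support $I$. Then $Q_{II}$ is nonsingular, since moving along a null vector would preserve $f$ and reduce the support. So $x_I=-Q_{II}^{-1}c_I$, with value $-\frac12c_I^TQ_{II}^{-1}c_I$. By Cramer's rule these numbers have length $O(L)$. Hence $\delta\ge2^{-O(L)}$, and some $x^*\in X^*$ has entries at most $2^{O(L)}$. ∎

## 3 Convergence

The two energy functions in [1] involve $g$. To obtain bounds that are uniform in $g$, we use an energy function built from $Q$ and a tolerance $\eta$. Let $B=Q^{1/2}$, with columns $B_j$, and let $\mu=\max_j\|B_j\|$.

**Definition 3.1** Let $\eta\ge0$. An absolutely continuous curve $y$ is *$\eta$-restoring* if, at almost every time, $\dot y=\sum_j\omega_jB_j$ for some numbers $\omega_j$ with $\omega_jB_j^Ty\le\eta|\omega_j|$ for all $j$.

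In particular, if $w$ is absolutely continuous, then $y=Bw$ is $\eta$-restoring whenever

$$\dot w_j\,(Qw)_j\le\eta|\dot w_j|\quad\text{almost everywhere, for all }j.\tag{3.1}$$

We will use the inequalities $\|Qw\|\le C\|Bw\|$ and $\|Bw\|\le C\|Qw\|$ without comment.

### 3.1 Energy Function

The first inequality below is a continuous form of the boundedness theorem for successive projections [2, 16]. The second resembles an inequality of Kirchheim, Kopecká and Müller [12].

**Lemma 3.2** *There are constants $\kappa$ and $\lambda\ge1$, depending only on $Q$, such that every $\eta$-restoring curve satisfies, for $s\le t$,*

$$\|y(t)\|^2\le\|y(s)\|^2+\kappa^2\eta^2,\tag{3.2}$$

$$\|y(t)-y(s)\|^2\le\lambda\big(\|y(s)\|^2-\|y(t)\|^2+2\kappa^2\eta^2\big).\tag{3.3}$$

**Proof :** We may assume $Q\ne0$ and $\eta>0$. Consider the finitely many subspaces $F$ that are intersections of some of the $B_j^\perp$, including $\mathbb R^n$. Let $P_F$ be the orthogonal projection onto $F$, and let $\sigma$ be the least nonzero value of $\|P_FB_j\|$. Define $\alpha_k\ge0$ by

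$$\alpha_0=0,\qquad\alpha_{k+1}^2=\alpha_k^2+\sigma^{-2}(\mu\alpha_k+2\eta)^2.$$

Then $\alpha_n=\kappa\eta$, where $\kappa$ depends only on $Q$. The energy function is

$$V(y)=\max_F\big(\|P_Fy\|^2+\alpha^2_{\operatorname{codim}F}\big).$$

Suppose that $F$ attains the maximum and has codimension $k$. Comparison with $\mathbb R^n$ gives $\|y-P_Fy\|\le\alpha_k$. If $P_FB_j\ne0$, comparison with $F\cap B_j^\perp$ gives

$$\frac{(B_j^TP_Fy)^2}{\|P_FB_j\|^2}\ge\alpha_{k+1}^2-\alpha_k^2,\qquad\text{so}\qquad|B_j^TP_Fy|\ge\mu\alpha_k+2\eta.$$

Thus $B_j^Ty$ has the sign of $B_j^TP_Fy$ and has modulus at least $2\eta$. Definition 3.1 then forces $\omega_jB_j^TP_Fy\le0$. This also holds if $P_FB_j=0$. Hence

$$\frac d{dt}\|P_Fy\|^2=2\sum_j\omega_jB_j^TP_Fy\le0.$$

The function $V(y(t))$ is absolutely continuous, and almost everywhere its derivative equals that of a maximizing term. So it is nonincreasing. Since $\|y\|^2\le V(y)\le\|y\|^2+\kappa^2\eta^2$, we obtain (3.2).

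For any vector $p$, the curve $y-p$ is $(\eta+\mu\|p\|)$-restoring. Put $\lambda=\max(1,2\kappa^2\mu^2)$. Applying (3.2) to $y-p$ gives

$$2p^T\big(y(s)-y(t)\big)\le\|y(s)\|^2-\|y(t)\|^2+2\kappa^2\eta^2+\lambda\|p\|^2.$$

The choice $p=(y(s)-y(t))/\lambda$ proves (3.3). ∎

### 3.2 Pointwise Bounds

A curve with small integrals may still be large if it oscillates rapidly. The next lemma excludes this for restoring curves, whatever their speed.

**Lemma 3.3** *Suppose that*

**(i)** *$y$ is $\eta$-restoring on $[a,a+h]$, where $h>0$,*

**(ii)** *$\|\int_s^ty\|\le m$ for every subinterval $[s,t]$.*

*Then $\|y(a+h)\|\le C(m/h+\eta)$.*

**Proof :** Let $s<t$ and $\tau\in[s,t]$. By (3.3) on $[s,\tau]$ and (3.2) on $[\tau,t]$,

$$\|y(\tau)-y(s)\|^2\le D:=\lambda\big(\|y(s)\|^2-\|y(t)\|^2+3\kappa^2\eta^2\big).$$

Averaging over $\tau$ gives $\|y(s)\|\le m/(t-s)+\sqrt D$, and so $\|y(s)\|^2\le2m^2/(t-s)^2+2D$. Define $q\in(0,1)$ by $q^3=1-1/(2\lambda)$. After rearranging,

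$$\|y(t)\|^2\le q^3\|y(s)\|^2+\frac{m^2}{(t-s)^2}+3\kappa^2\eta^2.$$

We iterate this over the intervals $[a+hq^{i+1},a+hq^i]$, $i\ge0$, a standard device in regularity theory [10]. Since $y$ is bounded,

$$\|y(a+h)\|^2\le\sum_{i\ge0}q^{3i}\left(\frac{m^2}{h^2q^{2i}(1-q)^2}+3\kappa^2\eta^2\right)=\frac{m^2}{h^2(1-q)^3}+6\lambda\kappa^2\eta^2.\qquad∎$$

### 3.3 Convergence of the Network

**Proposition 3.4** *Suppose that*

**(i)** *Problem 2.1 has an optimal solution,*

**(ii)** *$g$ is an activation function.*

*Then every trajectory of (2.2) exists for all $t\ge0$, and any two trajectories satisfy*

$$\|z(t)-\tilde z(t)\|\le Ce^{-t}\|z(0)-\tilde z(0)\|.\tag{3.4}$$

*If $\gamma>0$, all trajectories converge to one equilibrium.*

**Proof :** While both trajectories exist, put $w(t)=\int_0^te^s(x-\tilde x)\,ds$. Then

$$Qw(t)=e^t\big(z(t)-\tilde z(t)\big)-\big(z(0)-\tilde z(0)\big).$$

Monotonicity of $g$ gives $\dot w_j(z_j-\tilde z_j)\le0$. So (3.1) holds with $\eta=\|z(0)-\tilde z(0)\|$. Since $w(0)=0$, inequality (3.2) yields (3.4).

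Let $[0,\bar t)$ be the maximal interval of existence. Applying (3.4) to time shifts gives $\|\dot z(t)\|\le Ce^{-t}\|\dot z(0)\|$. Thus $z(t)$ has a limit $\bar z$ as $t\to\bar t$, and $Qx=\dot z+z-c$ is bounded.

Suppose that $\bar z_j=-\gamma$ for some $j$. Then $\|x\|\to\infty$. A limit point $p$ of $x/\|x\|$ satisfies $p\ge0$ and $Qp=0$, and it is supported on indices with $\bar z_j=-\gamma$. By (i), $c^Tp\ge0$. The function $\phi=p^T(z+\gamma\mathbf 1)$ satisfies

$$\phi(0)>0,\qquad\dot\phi\ge-\phi+\gamma\,p^T\mathbf 1,\qquad\lim_{t\to\bar t}\phi(t)=0.$$

This is impossible if $\bar t<\infty$ or if $\gamma>0$. In either case, therefore, $\bar z\in(-\gamma,\infty)^n$. It follows that $\bar t=\infty$, and that $\bar z$ is an equilibrium when $\gamma>0$. Uniqueness follows from (3.4). ∎

The rate $1$ is thus attained for singular $Q$ as well, with a constant independent of $g$. For such $Q$ it is optimal, because the component of $z-\tilde z$ in $\ker Q$ decays exactly like $e^{-t}$.

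## 4 Optimization

An ideal diode enforces $x_j\ge0$, $z_j\ge0$ and $x_jz_j=0$. We measure the departure of $g$ from this behavior at three points.

**Definition 4.1** Let $\epsilon,R>0$. An activation function is *$(\epsilon,R)$-accurate* if

$$g(-\epsilon)\le\epsilon,\qquad g(\epsilon)\ge R,\qquad g(-R)\ge-\epsilon.$$

For such a function, the relation $x_j=g(-z_j)$ gives

$$x_j>\epsilon\Rightarrow z_j<\epsilon,\qquad x_j<R\Rightarrow z_j>-\epsilon,\qquad x_j<-\epsilon\Rightarrow z_j>R.\tag{4.1}$$

The following are examples, for fixed $R$ and small $\beta>0$.

| Method | $g(u)$ | $\epsilon$ |
|---|---|---|
| Quadratic penalty | $\max(u,0)/\beta$ | $\beta R$ |
| Exponential penalty | $e^{u/\beta}$ | $\beta\log(1/\beta)$ |
| Logarithmic barrier | $-\beta/u$ for $u<0$ | $\sqrt\beta$ |

Fix an active-set path from some $\hat z^0\ge0$. Let $M$ bound the absolute values of the entries of $\hat z^0$ and of all the $x^i$ and $r^i$. Then $M$ also bounds the entries of $\hat z(t)$. For a trajectory of (2.2), put

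$$\xi=x-\hat x,\qquad\zeta=z-\hat z,\qquad E(t)=\epsilon+e^{-t}\|z^0-\hat z^0\|.$$

The function $\zeta$ is continuous, and between switching times

$$\dot\zeta=-\zeta+Q\xi.\tag{4.2}$$

### 4.1 Dual Trajectories

**Proposition 4.2** *Suppose that*

**(i)** *Problem 2.1 has an optimal solution,*

**(ii)** *$g$ is $(\epsilon,R)$-accurate with $R\ge M$.*

*Then $\|z(t)-\hat z(t)\|\le C_1E(t)$ for all $t\ge0$, where $C_1\ge1$ depends only on $Q$.*

**Proof :** Put $\xi'_j=\xi_j$ if $|\xi_j|>\epsilon$, and $\xi'_j=0$ otherwise. We claim that $\xi'_j\zeta_j\le\epsilon|\xi'_j|$. This follows from (4.1) in three cases.

- If $\xi_j>\epsilon$, then $x_j>\epsilon$, so $\zeta_j\le z_j<\epsilon$.
- If $\xi_j<-\epsilon$ and $\hat x_j>0$, then $\hat z_j=0$ and $x_j<R$, so $\zeta_j>-\epsilon$.
- If $\xi_j<-\epsilon$ and $\hat x_j=0$, then $z_j>R\ge\hat z_j$, so $\zeta_j>0$.

Let $w(s)=\int_0^se^\tau\xi'(\tau)\,d\tau$. By (4.2),

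$$Qw(s)=e^s\zeta(s)-\zeta(0)-\int_0^se^\tau Q(\xi-\xi')\,d\tau.\tag{4.3}$$

For $s\le t$, the last two terms have norm at most $Ce^tE(t)$. By the claim, (3.1) holds on $[0,t]$ with $\eta=Ce^tE(t)$. Since $w(0)=0$, inequality (3.2) gives $\|Qw(t)\|\le Ce^tE(t)$. Now take $s=t$ in (4.3). ∎

### 4.2 Primal Trajectories

The slope of $g$ can be arbitrarily large, so the bound on $z$ does not pass directly to $x=g(-z)$. We use Lemma 3.3 instead.

**Proposition 4.3** *Suppose that*

**(i)** *Problem 2.1 has an optimal solution,*

**(ii)** *$g$ is $(\epsilon,R)$-accurate with $R\ge M+C_1E(0)$.*

*Then $z\le R\mathbf 1$ and $x\ge-\epsilon\mathbf 1$ at all times. Moreover, if $t_i<t<t_{i+1}$ and $h=\min(1,\ t-t_i,\ t_{i+1}-t)$, then*

$$\|Qx(t)+c-r^i\|\le CE(t)/h,\tag{4.4}$$

$$|r^i_j|\le CE(t)/h\quad\text{whenever }x_j(t)>\epsilon.\tag{4.5}$$

**Proof :** Proposition 4.2 gives $z\le R\mathbf 1$, and then (4.1) gives $x\ge-\epsilon\mathbf 1$.

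Write $E=E(t)$ and $I=[t-h/2,t]$. On $I$ we have $\|\zeta\|\le2C_1E$. Let

$$J=\{j:\ x_j^i>0,\ \text{ or }\ x_j(s)>\epsilon\text{ for some }s\in I\}.$$

For $j\notin J$ we have $|\xi_j|\le\epsilon$ on $I$.

Let $j\in J$. There is an $s\in I$ with $\hat z_j(s)\le CE$. Indeed, either $\hat z_j=0$ on $I$, or $z_j(s)<\epsilon$ for some $s\in I$ by (4.1). The interval $[s-h/2,s+h/2]$ lies in $[t_i,t_{i+1}]$, and for $\tau$ in it

$$0\le e^{\tau-s}\hat z_j(\tau)=\hat z_j(s)+(e^{\tau-s}-1)r_j^i.$$

Taking $\tau=s\pm h/2$ gives

$$|r^i_j|\le\frac{\hat z_j(s)}{1-e^{-h/2}}\le CE/h.$$

This proves (4.5). Since $\dot{\hat z}_j(\tau)=e^{s-\tau}(r_j^i-\hat z_j(s))$, it also shows that $|\dot{\hat z}_j|\le CE/h$ on $I$.

Now define $w$ on $I$ by $w_j=\xi_j$ for $j\in J$ and $w_j=0$ otherwise. This curve is Lipschitz, and $\|Q\xi-Qw\|\le C\epsilon$. By (4.2), $\dot z_j=\dot{\hat z}_j-\zeta_j+(Q\xi)_j$, so

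$$|\dot z_j-(Qw)_j|\le CE/h\qquad\text{on }I,\text{ for }j\in J.$$

Because $x_j$ is a nonincreasing function of $z_j$ and $\hat x$ is constant on $I$, we have $\dot w_j\dot z_j\le0$ almost everywhere. Hence (3.1) holds on $I$ with $\eta=CE/h$.

Finally, for $[s,s']\subset I$, equation (4.2) gives

$$\int_s^{s'}Q\xi=\zeta(s')-\zeta(s)+\int_s^{s'}\zeta.$$

Therefore $\|\int_s^{s'}Bw\|\le CE$. Lemma 3.3, applied to $Bw$ on $I$, gives $\|Qw(t)\|\le CE/h$. This proves (4.4). ∎

### 4.3 Primal-Dual Trajectories

We can now prove the main result. The componentwise minimum $\min(x,Qx+c)$ vanishes exactly when $x\in X^*$.

**Theorem 4.4** *There are a constant $K$, depending only on $Q$, and a constant $R_0$, depending only on $Q$, $c$ and $z^0$, with the following property. Suppose that*

**(i)** *Problem 2.1 has an optimal solution,*

**(ii)** *$g$ is $(\epsilon,R)$-accurate with $\epsilon\le1$ and $R\ge R_0$,*

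**(iii)** *$(x,z)$ is the trajectory of (2.2) from $z^0\in(-\gamma,\infty)^n$.*

*Consider either of the following cases.*

**(a)** *$z^0\ge0$ and $t>T=T(z^0)$. Put $\theta=K\epsilon/\min(1,t-T)$.*

**(b)** *$z^0$ is arbitrary and $t\ge1$. Put $\theta=K(\epsilon+e^{-t}\|z^0-z^*\|)$.*

*Then*

$$\|Qx(t)+c-z^*\|\le\theta,\qquad\|\min(x(t),\,Qx(t)+c)\|\le\theta.$$

*If $\theta<z_{\min}$, then also $\operatorname{dist}(x(t),X^*)\le\theta$. In case (b), moreover, $\|z(t)-z^*\|\le\theta$.*

*The time $T$ is independent of $g$ and $\epsilon$. It is at most $\log(1+x^{*T}z^0/\delta)$ for every $x^*\in X^*$, and it is $O(L)$ for rational $Q,c,z^0$ of total length $L$.*

**Proof :** In case (a) use the active-set path from $\hat z^0=z^0$, so that $E(t)=\epsilon$. In case (b) use $\hat z^0=z^*$. The face $S_0$ then contains $X^*$, so this path is constant and its last switching time is $0$. Choose $R_0\ge M+C_1(1+\|z^0-\hat z^0\|)$ for each path that is used.

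In both cases $t$ lies on the last piece, where $r^i=z^*$, and $\theta=KE(t)/h$. The first inequality is (4.4).

For the second, note that $x_j\ge-\epsilon$ and $(Qx+c)_j\ge-CE(t)/h$. By (4.4) and (4.5), either $x_j\le\epsilon$ or $(Qx+c)_j\le CE(t)/h$. So each entry of the minimum has modulus at most $CE(t)/h$.

Take $K$ at least as large as the constant in (4.5). If $\theta<z_{\min}$, then (4.5) forces $|x_j(t)|\le\epsilon$ for $j\in N$. Thus $x(t)$ violates the system (2.1) by at most $CE(t)/h$. Hoffman's bound [11] gives $\operatorname{dist}(x(t),X^*)\le CE(t)/h$. The constant depends only on $Q$, since there are finitely many sets $N$.

The remaining statements are Propositions 4.2 and 2.3. It suffices to take $K$ larger than all the constants above. ∎

In case (a) the dual solution is read from the total input $Qx+c$. The state $z$ itself need only approach $z^*$ exponentially, up to the error $O(\epsilon)$. The constant $K$ given by the proof grows exponentially with $n$, but it does not enter $T$.

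The next corollary recovers [1, Proposition 4.3] without its assumptions on the level sets and the start.

**Corollary 4.5** *Suppose that*

**(i)** *Problem 2.1 has an optimal solution,*

**(ii)** *the $g_\beta$ are activation functions with $\gamma_\beta>0$,*

**(iii)** *antiderivatives $\psi_\beta(v)$ of $-g_\beta(-v)$, set to $\infty$ for $v\le-\gamma_\beta$, tend pointwise as $\beta\to0$ to a constant on $v>0$ and to $\infty$ on $v<0$.*

*Then from every start the network converges to an equilibrium $(x^\beta,z^\beta)$. As $\beta\to0$, we have $z^\beta\to z^*$ and $\operatorname{dist}(x^\beta,X^*)\to0$.*

**Proof :** The functions $\psi_\beta$ are convex, so their derivatives tend to zero at every $v>0$. Thus $g_\beta(-v)\to0$. If $\epsilon<\gamma_\beta$, then $\psi_\beta(-\epsilon)-\psi_\beta(1)\le(1+\epsilon)g_\beta(\epsilon)$, and otherwise $g_\beta(\epsilon)=\infty$. So $g_\beta(\epsilon)\to\infty$. For any $\epsilon$ and $R$, the function $g_\beta$ is therefore $(\epsilon,R)$-accurate once $\beta$ is small.

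By Proposition 3.4, the limit exists and does not depend on the start. Apply Theorem 4.4(b) with $z^0=z^*$ and let $t\to\infty$. ∎

Neither the threshold nor the order of the error in Theorem 4.4 can be improved.

**Proposition 4.6**

**(a)** *Assume (i)–(iii) of Theorem 4.4 with $z^0\ge0$, and let $t\in(0,T)$ not be a switching time. As $\epsilon\to0$, the vector $Qx(t)+c$ tends to a vector with a negative entry.*

**(b)** *There are rational instances of length $L$ with $T=\Omega(L)$.*

**(c)** *Suppose that an activation function is not $(\epsilon,R)$-accurate. Then there is a problem with $n=1$, $Q=1$ and $|c|\le R+\epsilon$ on which every trajectory satisfies $|x(t)-x^*|+|z(t)-z^*|\ge\epsilon$ for all $t$.*

**Proof :** Part (a) follows from (4.4), since $r^i\not\ge0$ for $i<k$. For (b), take $n=1$, $Q=1$, $c=-2^{-m}$ and $z^0=1$. Then $T=\log(1+2^m)$.

For (c), the solution is $x^*=\max(-c,0)$, $z^*=\max(c,0)$. Choose $c=0$ if $g(-\epsilon)>\epsilon$, choose $c=-R-\epsilon$ if $g(\epsilon)<R$, and choose $c=R+\epsilon$ if $g(-R)<-\epsilon$. In each case monotonicity shows that $|z-z^*|\le\epsilon$ implies $|g(-z)-x^*|>\epsilon$. ∎

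### 4.4 General Linear Constraints

Now consider

$$\min\{f(x):\ Ax=b,\ x\ge0\},\tag{4.6}$$

which includes linear programming. We put the usual quadratic penalty into the weights. That is, we run (2.2) with $Q_\rho=Q+\rho A^TA$ and $c_\rho=c-\rho A^Tb$. Up to a constant, the corresponding objective is $f_\rho(x)=f(x)+\frac\rho2\|Ax-b\|^2$.

In this subsection $f^*$ is the value of (4.6). Likewise $f_S$ is its value on the face $S$, or $\infty$ if that face contains no feasible point. Let $\delta\in(0,1]$ be a lower bound for the positive differences $f_S-f^*$.

**Theorem 4.7** *Suppose that*

**(i)** *$Q$ is symmetric positive semi-definite and (4.6) has an optimal solution $x^*$,*

**(ii)** *$z^0>0$.*

*Put $T_0=\log(1+2x^{*T}z^0/\delta)$. Then, for every $\nu>0$ and every sufficiently large $\rho$, there are $\epsilon,R>0$ such that every $(\epsilon,R)$-accurate activation function gives*

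$$x(t)\ge-\nu\mathbf 1,\qquad\|Ax(t)-b\|\le\nu,\qquad|f(x(t))-f^*|\le\nu\qquad\text{for all }t\ge T_0+1.$$

**Proof :** Let $\pi$ and $\chi\ge0$ be Lagrange multipliers at $x^*$. Then

$$f(x)\ge f^*+\pi^T(Ax-b)+\chi^Tx\qquad\text{for all }x.\tag{4.7}$$

So $f_\rho$ is bounded below on $x\ge0$ and attains its minimum there.

*Step 1: the active-set path.* As $\rho\to\infty$, the minimum of $f_\rho$ on a face $S$ tends to $f_S$. If the face has a feasible point, that minimum lies between $f_S-\|\pi_S\|^2/(2\rho)$ and $f_S$, where $\pi_S$ is a multiplier for the problem on the face. Otherwise $\|Ax-b\|$ is bounded away from zero on the face, and (4.7) shows that the minimum tends to $\infty$.

Fix $\rho$ so large that this minimum exceeds $f^*+\delta/2$ whenever $f_S>f^*$. Consider the active-set path of $f_\rho$ from $z^0$, with last switching time $T_\rho$. Fix $s\in(T_0,T_0+1)$ in the interior of a piece, say the $i$th. By (2.3) with $\bar x=x^*$, we have $f_\rho(x^i)\le f^*+\delta/2$. Hence $f_{S_i}=f^*$, and so

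$$f_\rho(x^i)\le f^*.\tag{4.8}$$

*Step 2: the network.* Let $R$ be the constant $R_0$ of Theorem 4.4 for $Q_\rho,c_\rho,z^0$. Take any sequence of $(\epsilon,R)$-accurate functions with $\epsilon\to0$, and any sequence of times $t\ge s$. We claim that

$$\limsup f_\rho(x(t))\le f^*.\tag{4.9}$$

For times $t\ge T_\rho+1$, Theorem 4.4(a) shows that the distance from $x(t)$ to the minimizers of $f_\rho$ on $x\ge0$ tends to zero. The gradient is constant on that set, so (4.9) follows. We may therefore assume that the times are bounded.

We need one observation. Suppose that $\|x(\tau)\|\to\infty$ along a subsequence with bounded times $\tau$, and let $p$ be a limit point of $x(\tau)/\|x(\tau)\|$. Then $p^TQ_\rho p>0$. Otherwise $p\ge0$, $Q_\rho p=0$ and $c_\rho^Tp\ge0$, so $p^Tz(\tau)\ge e^{-\tau}p^Tz^0$ stays away from zero. But (4.1) eventually gives $z_j(\tau)<\epsilon$ wherever $p_j>0$, a contradiction.

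By (4.4), $Q_\rho x(s)+c_\rho\to r^i$. The observation shows that $x(s)$ is bounded. Every limit point $\bar x$ satisfies $Q_\rho(\bar x-x^i)=0$ and, by (4.5), $\bar x^Tr^i=0=x^{iT}r^i$. Thus $f_\rho(x(s))\to f_\rho(x^i)$.

Since $\nabla f_\rho(x)=z+\dot z$ and $\dot z^T\dot x\le0$, we have the usual energy inequality

$$f_\rho(x(t))-f_\rho(x(s))\le\int_s^tz^T\dot x\,d\tau=\sum_j\int_{u_j(s)}^{u_j(t)}(-v)\,dg(v).$$

By Propositions 4.2 and 4.3, applied to $Q_\rho$, the endpoints lie in $[-R,C_1\epsilon]$. On $[-R,-\epsilon]$ the function $g$ varies by at most $2\epsilon$. On the rest of the range, $|v|\le C_1\epsilon$. So the $j$th integral is at most $2R\epsilon+C_1\epsilon|x_j(t)-x_j(s)|$. Together with (4.8), this gives

$$f_\rho(x(t))\le f^*+o(1)\,(1+\|x(t)\|).$$

The observation now shows that $x(t)$ is bounded, and (4.9) follows.

*Step 3: the error.* By (4.9), for small enough $\epsilon$ we have $f_\rho(x(t))\le f^*+1/\rho$ for all $(\epsilon,R)$-accurate functions and all $t\ge s$. We also have $x(t)\ge-\epsilon\mathbf 1$, and we may assume $\epsilon\le\nu$ and $\epsilon\chi^T\mathbf 1\le1/\rho$. With $\Delta=\|Ax(t)-b\|$, inequality (4.7) gives

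$$-\|\pi\|\Delta-\frac1\rho\ \le\ f(x(t))-f^*\ \le\ \frac1\rho-\frac\rho2\Delta^2.$$

Thus $(\rho\Delta)^2\le2\|\pi\|\rho\Delta+4$. Both $\Delta$ and $|f(x(t))-f^*|$ are therefore $O(1/\rho)$, with constants depending only on $\|\pi\|$. They are at most $\nu$ when $\rho$ is large. ∎

## 5 Relationship to Known Continuous Trajectories

### 5.1 Primal

In the time variable $e^t-1$, the curve $e^t\hat z$ is piecewise linear, with derivative $Q\hat x+c$. The active-set path is thus a nonnegative version of the inverse scale space flow of Burger et al. [4], run on an exponential clock. This explains the logarithm in (2.4).

Pesme and Flammarion [17] and Berthier and Pillaud-Vivien [3] obtain paths of this type as limits of mirror flows, which have no leak term. These are the closest predecessors of Proposition 4.3 that we know. That proposition supplies, for the network (1.1), a pointwise error bound that is linear in $\epsilon$, uniform over activation functions, and valid on the whole unbounded last piece.

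For $g(u)=-\beta/u$, Adler and Verma [1, Section 5.1] identify $x(t)$ with a barrier trajectory of interior point theory. Proposition 4.3 shows that, from $z^0>0$ and away from the switching times, the gradient of $f$ along this trajectory is within $O(\sqrt\beta)$ of the gradient at the iterates of an active-set method.

### 5.2 Dual

If $\hat z^0$ is dual feasible, then $\hat z$ is the projected steepest descent trajectory of the dual problem in the metric given by $Q^+$. Langlois and Darbon [13] and Langlois, Onwunta and Darbon [14] compute such trajectories exactly and prove that they have finitely many pieces. Proposition 4.2 is close in spirit to the Lipschitz property of normal reflection on a polyhedron, due to Dupuis and Ishii [6]. Through (4.2), an estimate of that kind controls integrals of $Qx$. Lemma 3.3 is the additional step needed to control its values.

### 5.3 Primal-Dual

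The stability theory of [8] also covers nonsymmetric matrices with $x^TQx\ge0$. Theorem 4.4(a) fails in that class, so it cannot follow from an argument that uses only this inequality. To see this, take

$$Q=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad c=\begin{pmatrix}-1\\1\end{pmatrix},\qquad g(u)=\max\Big(\frac u\beta+\frac12,\,0\Big),\qquad z^0=0.$$

For any $\epsilon$ and $R$, this $g$ is $(\epsilon,R)$-accurate when $\beta$ is small. The equation $\min(x,Qx+c)=0$ has the unique solution $x^*=\mathbf 1$. While $x>0$, the dynamics is

$$\dot x=-(I+Q/\beta)(x-x^\beta),\qquad x^\beta=(\beta I+Q)^{-1}\big(\tfrac\beta2\mathbf 1-c\big),$$

and $x^\beta\to x^*$ as $\beta\to0$. Hence $\|x(t)-x^\beta\|=e^{-t}\|\frac12\mathbf 1-x^\beta\|$, which keeps $x$ positive for small $\beta$. At every fixed time $t$, the error $\|x(t)-x^*\|$ tends to $e^{-t}/\sqrt2$ rather than to zero.

## References

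[1] I. Adler and S. Verma. Certain connections between convex quadratic optimization by artificial analog neural networks and traditional methods of mathematical programming. Manuscript, October 1995.

[2] R. Aharoni, P. Duchet, and B. Wajnryb. Successive projections on hyperplanes. *Journal of Mathematical Analysis and Applications*, 103:134–138, 1984.

[3] R. Berthier and L. Pillaud-Vivien. Incremental learning in mirror flows. arXiv:2606.23198, 2026.

[4] M. Burger, M. Möller, M. Benning, and S. Osher. An adaptive inverse scale space method for compressed sensing. *Mathematics of Computation*, 82:269–299, 2013.

[5] V. Centorrino, A. Gokhale, A. Davydov, G. Russo, and F. Bullo. Euclidean contractivity of neural networks with symmetric weights. arXiv:2302.13452, 2023.

[6] P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics and Stochastics Reports*, 35:31–62, 1991.

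[7] M. Forti, M. Grazzini, P. Nistri, and L. Pancioni. A result on global convergence in finite time for nonsmooth neural networks. *Proceedings of the IEEE International Symposium on Circuits and Systems*, 2006.

[8] M. Forti and A. Tesi. New conditions for global stability of neural networks with application to linear and quadratic programming problems. *IEEE Transactions on Circuits and Systems I*, 42:354–366, 1995.

[9] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

[10] M. Giaquinta and E. Giusti. On the regularity of the minima of variational integrals. *Acta Mathematica*, 148:31–46, 1982.

[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[12] B. Kirchheim, E. Kopecká, and S. Müller. Do projections stay close together? *Journal of Mathematical Analysis and Applications*, 350:859–871, 2009.

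[13] G. P. Langlois and J. Darbon. A fast algorithm based on differential inclusions for solving the lasso problem exactly without homotopy. arXiv:2507.05562, 2025, revised 2026.

[14] G. P. Langlois, A. Onwunta, and J. Darbon. Continuous-time analysis and algorithms for linear and convex quadratic programs via exactly solvable differential inclusions. arXiv:2610.30300, 2026.

[15] X.-B. Liang and J. Si. Global exponential stability of neural networks with globally Lipschitz continuous activations and its application to linear variational inequality problem. *IEEE Transactions on Neural Networks*, 12:349–359, 2001.

[16] R. Meshulam. On products of projections. *Discrete Mathematics*, 154:307–310, 1996.

[17] S. Pesme and N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. arXiv:2304.00488, 2023.

[18] L. Wu, Y. Che, W. G. Y. Tan, E. Iliakis, R. D. Braatz, and J. Drgoňa. Fixed-time-stable ODE representation of Lasso. arXiv:2604.02069, 2026.
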